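# Expected Distance Captures the Wasserstein Distance up to a Sharp Logarithm on Bounded Length Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected distance of a set is its mean distance from a random point. We study how accurately these numbers determine the expectations of all 1-Lipschitz functions. On a length space of diameter at most 1, every such function is within $2^{-n-1}$ of a constant plus a signed sum of at most $8n+1$ distance functions. Hence two probabilities whose expected distances differ by at most $\delta$ on every set are at Wasserstein distance $O(\delta\log(1/\delta))$. The constant is absolute, and the order is attained on $[0,1]$. Over all 1-bounded metric spaces the worst case lies between $\delta^{4/5}/6$ and $2\sqrt\delta$. It becomes $\delta\exp(\Theta(\sqrt{\log(1/\delta)}))$ if the agreement also holds for every truncation of the metric. For discrete belief functions with Choquet expectation, the sharp order on 1-bounded length spaces is $\sqrt\delta$, and on general spaces even uniqueness fails.

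## 1 Introduction

A representation of uncertainty is useful for decisions to the extent that it determines expected losses. For probability this is well understood. Statements about expectations can be translated into statements about probabilities of events (e.g. see Halpern & Pucella 2007). The translation is also stable: if two probabilities differ by at most $\delta$ on every event, then their expectations differ by at most $\delta$ for every loss with values in $[0,1]$.

On a metric space, Lee (2006) proposed to replace the probability of an event $A$ by its expected distance

$$ed_P(A)=E_P(d(X,A)),$$

and gave a complete logic for linear inequalities between such quantities. The proposal covers belief functions as well as probabilities. The losses that respect a metric are the Lipschitz functions. So the corresponding test of this representation is the following question. If two agents agree to within $\delta$ on every expected distance, how far can they disagree on the expectation of a 1-Lipschitz loss? For probabilities, the largest disagreement is their Wasserstein distance $W$ (e.g. see Villani 2009).

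Distance functions are very special Lipschitz functions. On a length space, for example, all their local minima have the same height. The question asks how much of Kantorovich–Rubinstein duality survives when they are the only test functions.

Earlier answers are mainly qualitative. Expected distances of single points determine the measure on spaces of strong negative type (Lyons 2013). The closest work is that of Liu and Pagès (2020) on quantization error functions. In a finite dimensional normed space, they show that expected distances of sets of a bounded size determine the measure and characterize Wasserstein convergence. Their convergence proof uses compactness and gives no rate. The classical comparison of the Prokhorov and bounded Lipschitz metrics uses truncated distance functions (Dudley 2002, Chapter 11), and on length spaces it yields $W=O(\sqrt\delta)$. For other restricted families of test functions the loss can grow with the dimension. On a ball in $\mathbb R^n$, a bound for $W$ by a power of the maximum mean discrepancy of a bounded kernel must have exponent at most $2/n$ (Vayer & Gribonval 2023).

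In this paper, we will show that on 1-bounded length spaces only one logarithm is lost, whatever the dimension, and that this logarithm is necessary. The upper bound comes from an explicit decomposition of Lipschitz functions into distance functions. We will then see what happens without paths and without additivity. The table gives the worst case of $W$ over each class of 1-bounded spaces as $\delta\to0$.

| Data known to within $\delta$ | Length spaces | All metric spaces |
|---|---|---|
| $ed$ of a probability | $\Theta(\delta\log\frac1\delta)$ | between $\frac16\delta^{4/5}$ and $2\delta^{1/2}$ |
| the same, for every metric $\min(d,r)$ | $\Theta(\delta\log\frac1\delta)$ | $\delta\exp\Theta\big(\sqrt{\log(1/\delta)}\big)$ |
| $ed$ of a discrete belief function | $\Theta(\delta^{1/2})$ | does not tend to $0$ |

We do not determine the exact exponent in the upper right entry.

## 2 Expected distance and Wasserstein distance

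A metric space $(\Omega,d)$ is 1-bounded if $d\le1$. For a nonempty $A\subset\Omega$ we write $d_A(x)=\inf_{a\in A}d(x,a)$, and we put $d_\emptyset=1$. Each $d_A$ is 1-Lipschitz, so $ed_P(A)=\int d_A\,dP$ is defined for every Borel probability $P$ and every set $A$. We write $\nu(f)$ for $\int f\,d\nu$ and $[x]$ for the unit mass at $x$.

**Definition 1.** *For a finite signed measure $\nu$ of total mass $0$ on a bounded metric space,*

$$\begin{aligned}
\Delta(\nu)&=\sup_{A}|\nu(d_A)|,\\
\Delta^*(\nu)&=\sup_{A,\ r>0}|\nu(\min(d_A,r))|,\\
W(\nu)&=\sup\{|\nu(f)| : f\text{ is 1-Lipschitz}\}.
\end{aligned}$$

*For probabilities we write $\Delta(P,Q)=\Delta(P-Q)$, and similarly for $\Delta^*$ and $W$.*

Clearly $\Delta\le\Delta^*\le W$. All three scale linearly with the measure and with the metric. On a 1-bounded space, functions with values in $[0,1]$ suffice in the definition of $W$. We will often use that

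$$0\le h\le t\quad\text{implies}\quad|(P-Q)(h)|\le t.\tag{1}$$

If $\nu$ has total mass $0$ and its positive part has mass at most $1$, then $\nu=P-Q$ for some probabilities, obtained by adding a common atom to its two parts.

A metric $\rho$ is a *length metric* if $\rho(x,y)$ is the infimum of the lengths of paths from $x$ to $y$. Convex subsets of normed spaces and connected Riemannian manifolds are examples. Let $A^L=\{x:\rho_A(x)\le L\}$ for nonempty $A$, and let $\emptyset^L=\emptyset$. In a length space,

$$\rho_{A^L}=\max(\rho_A-L,0)\qquad(A\ne\emptyset).\tag{2}$$

The inequality $\ge$ holds because $\rho_A$ is 1-Lipschitz. For the converse at $x\notin A^L$, follow an almost shortest path from $x$ to $A$ and stop when length $L$ remains. The same argument proves (2) for the path metric on the vertices of a connected graph when $L$ is an integer.

## 3 Decomposition into distance functions

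### 3.1 Ramps

In this subsection $\rho$ is any metric, possibly unbounded, and $f\ge0$ is bounded and 1-Lipschitz. Let $F_t=\{x:f(x)\le t\}$.

**Definition 2.** *The ramp of height $L$ at $A$ is $R_L(A)=\min(\rho_A,L)$, with $R_L(\emptyset)=L$. The staircase of $f$ with step $L$ is*

$$f_L=\sum_{k\ge0}R_L(F_{kL}).$$

The terms with $kL\ge\sup f$ vanish, so the sum is finite.

**Lemma 1.** *$f\le f_L\le L\lceil f/L\rceil\le f+L$.*

*Proof.* If $f(x)=0$, all terms vanish at $x$. Otherwise let $kL<f(x)\le(k+1)L$. The terms with index $i>k$ vanish. For $i\le k$, the Lipschitz condition gives $R_L(F_{iL})(x)\ge\min(f(x)-iL,L)$. So the terms with $i<k$ equal $L$, and the $k$-th lies between $f(x)-kL$ and $L$. □

A staircase uses about $1/L$ ramps, which is far too many. The next lemma is the main step. It merges any number of differences of ramps into a single difference, provided they occur at separated levels of $f$.

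**Lemma 2 (Merging).** *Let $I$ be a finite set of integers of the same parity. For $k\in I$, let $B_k$ and $C_k$ be sets that contain $F_{2kL}$ and are contained in $F_{(2k+1)L}$. Put*

$$B=\bigcup_{k\in I}\big(B_k\setminus F_{(2k-1)L}\big),\qquad C=\bigcup_{k\in I}\big(C_k\setminus F_{(2k-1)L}\big).$$

*Then*

$$R_L(B)-R_L(C)=\sum_{k\in I}\big(R_L(B_k)-R_L(C_k)\big).$$

*Proof.* By scaling we may take $L=1$. Fix $x$. The value $R_1(A)(x)$ depends only on the part of $A$ in the window

$$U=\{y:|f(y)-f(x)|<1\},$$

since all other points are at distance at least $1$ from $x$. The summand with index $k$ vanishes at $x$ unless $2k<f(x)\le2k+2$: below this range both of its ramps are $0$, and above it both are $1$.

Let $k$ be the unique integer of the given parity with $2k-2<f(x)\le2k+2$. The summands with other indices vanish at $x$. The pieces of $B$ and $C$ with index $j$ lie in $\{2j-1<f\le2j+1\}$, whereas $U\subset\{2k-3<f<2k+3\}$. So the pieces with other indices miss $U$. If $k\notin I$, both sides are therefore $0$. If $k\in I$, there are three cases.

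1. If $f(x)>2k$, then $U\subset\{f>2k-1\}$. On $U$ the set $B$ agrees with $B_k$ and $C$ agrees with $C_k$, so the two sides are equal.
2. If $2k-1<f(x)\le2k$, then $x\in B\cap C$. Both sides are $0$.
3. If $f(x)\le2k-1$, then $U\subset\{f<2k\}$. On $U$ both $B$ and $C$ agree with $\{f>2k-1\}$. Both sides are $0$. □

**Lemma 3.** *Suppose that (2) holds for the number $L$ and all nonempty $A$. Then there are sets $B,C,B',C'$ such that*

$$f_L-f_{2L}=R_L(B)-R_L(C)+R_L(B')-R_L(C').$$

*Proof.* By (2), $R_{2L}(A)=R_L(A)+R_L(A^L)$, and this also holds for $A=\emptyset$. Apply it to every term of $f_{2L}$. The ramps $R_L(F_{2kL})$ cancel, leaving

$$f_L-f_{2L}=\sum_{k\ge0}\Big(R_L(F_{(2k+1)L})-R_L\big((F_{2kL})^L\big)\Big).$$

Since $f$ is 1-Lipschitz, $F_{2kL}\subset(F_{2kL})^L\subset F_{(2k+1)L}$. Now apply Lemma 2 once to the even indices and once to the odd indices. □

### 3.2 Length spaces

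**Theorem 4 (Decomposition).** *Let $(\Omega,d)$ be a 1-bounded length space, let $f$ be 1-Lipschitz, and let $n\ge0$ be an integer. There are a constant $c$, sets $A_1,\dots,A_N$ with $N\le8n+1$, and signs $\epsilon_i=\pm1$ such that*

$$\Big|f-c-\sum_{i=1}^N\epsilon_i\,d_{A_i}\Big|\le2^{-n-1}\quad\text{on }\Omega.$$

*Proof.* After subtracting a constant, $0\le f\le1$. Then $f_1=R_1(F_0)$, so

$$f_{2^{-n}}=R_1(F_0)+\sum_{j=1}^n\big(f_{2^{-j}}-f_{2^{-j+1}}\big).\tag{3}$$

The first term is $d_{F_0}$. By Lemma 3, the $j$-th summand is a signed sum of four ramps of height $2^{-j}$. The ramp at the empty set is constant, and every other ramp is $R_L(A)=d_A-d_{A^L}$ by (2). Finally, Lemma 1 shows that $f_{2^{-n}}-2^{-n-1}$ is within $2^{-n-1}$ of $f$. □

**Theorem 5.** *Let $P,Q$ be probabilities on a 1-bounded length space, and let $0<\delta\le1$. If $\Delta(P,Q)\le\delta$, then*

$$W(P,Q)\le\delta\Big(8\log_2\frac1\delta+3\Big).$$

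*Proof.* Theorem 4 gives $W\le(8n+1)\delta+2^{-n}$. Take $n=\lfloor\log_2(1/\delta)\rfloor$, so that $2^{-n}\le2\delta$. □

The identity $R_L(A)=d_A-d_{A^L}$ also shows that $\Delta\le\Delta^*\le2\Delta$ on length spaces. So truncation does not change the order of the worst case there.

## 4 Necessity of the logarithm

We will put alternating weights on the gaps of the Cantor set. The idea comes from the unboundedness of martingale transforms on $L^1$ (see Burkholder 1966; compare Ornstein 1962).

**Theorem 6.** *Let $\Omega$ be a 1-bounded subset of a Hilbert space that contains a segment of length $1$, for example $[0,1]$ or a closed ball of diameter $1$.*

1. *For every $0<\delta\le1$ there are finitely supported probabilities with*
$$\Delta(P,Q)\le\delta,\qquad W(P,Q)\ge\frac\delta{34}\log_3\frac3\delta.$$
2. *For every $n$ there is a 1-Lipschitz $f$ such that every function $c+\sum a_id_{A_i}$ within $3^{-n-1}$ of $f$ has $\sum|a_i|\ge(n-1)/34$.*

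*Proof.* Identify the segment with $[0,1]$. The *Cantor intervals of level $k$* are the $2^k$ closed intervals of length $3^{-k}$ in the middle thirds construction. Let $(a_I,b_I)$ be the middle third of $I$. Define

$$\nu_n=\sum_{k=0}^{n-1}\ \sum_{I\text{ of level }k}3\Big(-\frac32\Big)^k\big([b_I]-[a_I]\big).$$

Let $H_n$ equal $3(-3/2)^k$ on $(a_I,b_I)$ when $I$ has level $k<n$, and $0$ elsewhere. Then $\nu_n(u)=\int_0^1u'H_n$ for every Lipschitz $u$.

Each level contributes $1$ to $\int|H_n|$. So a function $f$ with $f'=\operatorname{sign}H_n$ has $\nu_n(f)=n$. Composing it with the nearest point projection onto the segment makes it 1-Lipschitz on $\Omega$. The total variation of $\nu_n$ is less than $3^{n+1}$. Lemma 7 below gives $\Delta(\nu_n)\le34$.

For part 2, integrating the approximation against $\nu_n$ gives $n\le34\sum|a_i|+1$.

For part 1, take $n=\lfloor\log_3(1/\delta)\rfloor+2$. The positive part of $(\delta/34)\nu_n$ has mass at most $27/68$, so this measure has the form $P-Q$. It has $\Delta\le\delta$ and $W\ge n\delta/34$. □

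**Lemma 7.** *$|\nu_n(d_A)|\le34$ for every $n$ and every nonempty $A\subset\Omega$.*

*Proof.* We first bound the primitives $G_m(x)=\int_0^xH_m$. On each outer third of $[0,1]$, $H_m$ is a rescaled copy of $H_{m-1}$ multiplied by $-3/2$. Its integral over the middle third is $1$. Starting from $G_0=0$, we get

$$G_m(1)=1-G_{m-1}(1)\in\{0,1\},\qquad\sup|G_m|\le1+\tfrac12\sup|G_{m-1}|\le2.$$

By self-similarity, on a Cantor interval $J$ of level $l$ with left endpoint $p$,

$$\Big|\int_p^xH_n\Big|\le2\cdot2^{-l}\qquad(x\in J).\tag{4}$$

For $l\ge n$ the integral is $0$.

Let $u$ be the restriction of $d_A$ to $[0,1]$. Call a Cantor interval $J$, of any level, *far* if $\min_Ju\ge|J|$. Cantor subintervals of far intervals are far. The maximal far intervals are disjoint. Their Cantor measures $2^{-l(J)}$, where $l(J)$ is the level, therefore sum to at most $1$. We will charge every term of $\nu_n(u)$ to these intervals.

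First, consider the terms indexed by intervals inside one maximal far $J$, of level $l$ and with left endpoint $p$. They sum to $\int_Ju'H_n$. For $a\in A$, the function $x\mapsto\|x-a\|$ is at least $|J|$ on $J$, so its second derivative there is at most $1/|J|$. An infimum of concave functions is concave, so

$$u(x)-\frac{(x-p)^2}{2|J|}$$

is concave on $J$. Its derivative lies in $[-2,1]$. Hence $u'$ has variation at most $4$ on $J$. Since $|u'|\le1$, integration by parts and (4) give

$$\Big|\int_Ju'H_n\Big|\le10\cdot2^{-l}.$$

Second, let $I$ have level $k$ and not be far. Its term has absolute value at most $3(3/2)^k(u(a_I)+u(b_I))$. Let $z\in\{a_I,b_I\}$ with $u(z)>0$. The point $z$ is in the Cantor set, and small Cantor intervals containing it are far. So $z$ lies in a maximal far $J\subsetneq I$, of level $l>k$, and it is an endpoint of $J$. The parent of $J$ has length $3|J|$ and is not far, so $u(z)\le6|J|$. Thus

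$$3(3/2)^ku(z)\le18\,(3/2)^{l-1}3^{-l}=12\cdot2^{-l}.$$

The points $a_I,b_I$ are all distinct, so each $J$ receives at most two charges of this kind. The total is at most $10+24=34$. □

## 5 Inference on general metric spaces

Without paths, (2) may fail. For probabilities $P,Q$ on a 1-bounded metric space and $t\ge0$, let

$$K(t)=\sup\{|(P-Q)(f)|: f\text{ is 1-Lipschitz},\ 0\le f\le t\}.$$

The absolute value can be dropped, because $f$ can be replaced by $t-f$. Taking convex combinations of test functions then shows that $K$ is concave. It is nondecreasing, $K(1)=W(P,Q)$, and $K(t)\le t$ by (1).

### 5.1 Expected distances alone

**Theorem 8.** *On every 1-bounded metric space and for $0<\delta\le1$, if $\Delta(P,Q)\le\delta$ then $W(P,Q)\le2\sqrt\delta-\delta$.*

*Proof.* Let $0<t\le1$ and $0<\varepsilon<1$. Let $f$ be 1-Lipschitz with values in $[0,t]$, and let $u$ be the distance function of $\{f\le\varepsilon\}$. We have $f-\varepsilon\le u\le1$, and $u=0$ where $f\le\varepsilon$. Therefore

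$$0\le f-\varepsilon u\le(1-\varepsilon)t+\varepsilon^2.$$

This function is $(1+\varepsilon)$-Lipschitz, so

$$K(t)\le\varepsilon\delta+(1+\varepsilon)K\Big(\frac{(1-\varepsilon)t+\varepsilon^2}{1+\varepsilon}\Big).$$

The last argument is $t-2\varepsilon t+O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives $2tK'(t)\le K(t)+\delta$ wherever $K$ is differentiable. Being concave, $K$ is locally Lipschitz on $(0,\infty)$. So $(K(t)+\delta)/\sqrt t$ is nonincreasing on $(0,1]$. Comparing $t=1$ with $t=\delta$ gives $W+\delta\le2\sqrt\delta$. □

The loss of a power cannot be avoided. The next construction joins two copies of a space recursively, as in the examples of Reingold and Tarjan (1981) for greedy matching. The additional ingredient is that the matrix of distances between the copies has rank one. A single linear condition on the measure then hides each copy from every subset of the other.

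**Theorem 9.** *For every $0<\delta\le1$ there are probabilities on a finite 1-bounded metric space with $\Delta(P,Q)\le\delta$ and $W(P,Q)\ge\delta^{4/5}/6$.*

*Proof.* Let $s_n=(9/4)^n$. We construct finite metric spaces $\Omega_n$, functions $g_n:\Omega_n\to[1,4/3]$ and signed measures $\mu_n$ such that

1. $\operatorname{diam}\Omega_n\le\frac34s_n$, and $s_ng_n$ is 1-Lipschitz;
2. $\mu_n(g_n)=0$, $\mu_n(\Omega_n)=(11/16)^n$, and $\mu_n$ has total variation $7(21/16)^n$;
3. $|\mu_n(d_A)|\le\frac43(21/16)^n$ for every nonempty $A$.

Start with two points $p,q$ at distance $1/3$, with $g_0(p)=1$, $g_0(q)=4/3$ and $\mu_0=4[p]-3[q]$.

Let $\Omega_{n+1}=\{0,1\}\times\Omega_n$. Keep the metric inside each copy, and put

$$d((0,x),(1,y))=\tfrac34s_n\,g_n(x)g_n(y).$$

Replacing $x$ by $x'$ changes this number by at most $s_n|g_n(x)-g_n(x')|\le d(x,x')$, and the same holds for $y$. Also, every distance between the copies is at least the diameter of a copy. These two facts give the triangle inequality. The new diameter is at most $\frac43s_n\le\frac34s_{n+1}$.

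Define

$$g_{n+1}(0,x)=\frac{5+4g_n(x)}9,\qquad g_{n+1}(1,y)=\frac{16-4g_n(y)}9.$$

These values lie in $[1,4/3]$. The function $s_{n+1}g_{n+1}$ is 1-Lipschitz on each copy. Its oscillation is at most $s_{n+1}/3=\frac34s_n$, so it is also 1-Lipschitz across the copies. This proves 1.

Let $\mu_{n+1}$ be $\mu_n$ on the first copy and $-\frac5{16}\mu_n$ on the second. Property 2 follows by substitution.

For 3, consider one copy. If it meets $A$, nearest points of $A$ can be taken in that copy, and the previous bound applies. If it misses $A$, then $d_A$ is a constant multiple of $g_n$ on it, and its contribution is $0$. So the bound grows by a factor of at most $1+5/16$.

Finally, put $\mu_n$ on the first copy in $\Omega_{n+1}$ and $-\mu_n$ on the second. Divide this measure by $7(21/16)^n$ and the metric by $s_{n+1}$. We obtain a difference $P-Q$ on a 1-bounded space. The argument for 3 and the test function $g_{n+1}$ give

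$$\Delta(P,Q)\le\frac8{21}\Big(\frac49\Big)^{n+1},\qquad W(P,Q)\ge\frac{11}{63}\Big(\frac{11}{21}\Big)^n.$$

Choose $n$ with $(4/9)^{n+1}\le\delta\le(4/9)^n$. The theorem follows because $(11/21)^5>(4/9)^4$ and $11/63>1/6$. □

### 5.2 Truncated distances

Suppose now that expected distances are also known for every metric $\min(d,r)$. Then no power is lost. But the loss still exceeds every power of the logarithm, so paths are needed in Theorem 5 for more than the construction of ramps.

**Theorem 10.** *Let $0<\delta\le1$.*

1. *On every 1-bounded metric space, $\Delta^*(P,Q)\le\delta$ implies*
$$W(P,Q)\le9\delta\cdot9^{\sqrt{\log_3(1/\delta)}}.$$
2. *There are probabilities on a finite 1-bounded metric space with $\Delta^*(P,Q)\le\delta$ and*
$$W(P,Q)\ge\frac\delta{30}\cdot2^{\sqrt{\log_2(1/\delta)/5}}.$$

*Proof.* For part 1, let $f$ be 1-Lipschitz with values in $[0,NL]$, where $N$ is an integer. By Lemma 1, $h=f_L-f$ has values in $[0,L]$. We claim that $h$ is 3-Lipschitz. This is clear for points at distance at least $L$. Let $d(x,y)<L$ and $f(y)\le f(x)$. The $k$-th ramp can differ at $x$ and $y$ only if $f(y)/L-1<k<f(x)/L$. At most two integers satisfy this, which proves the claim.

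Since $f_L$ is a sum of $N$ ramps, we get $K(NL)\le N\delta+3K(L)$. Iterating $n$ times gives

$$W\le\tfrac12(3^n-1)N\delta+3^nN^{-n}.$$

Take $n=\lceil\sqrt{\log_3(1/\delta)}\,\rceil$ and $N=3^n$. Then $N^{-n}\le\delta$, so $W\le9^n\delta$.

For part 2, let $n=\lfloor\sqrt{\log_2(1/\delta)/5}\rfloor$. Start with $[x]-[y]$ on two points at distance $1$, and apply Lemma 11 below $n$ times with $q=2^n$. The resulting measure satisfies

$$\frac{\Delta^*}W\le2^{-n}+\frac{14}q=15\cdot2^{-n},\qquad W\ge4^{-n(n+1)}.$$

Since $\delta\le2^{-5n^2}$, we have $W\ge2^n\delta/15$. Scale the measure down until $W=2^n\delta/15$. Then $\Delta^*\le\delta$. □

**Lemma 11.** *Let $\nu\ne0$ be a difference of probabilities on a finite 1-bounded space $X$, and let $q\ge1$ be an integer. There is a difference of probabilities $\nu'$ on a finite 1-bounded space with*

$$\frac{\Delta^*(\nu')}{W(\nu')}\le\frac{\Delta^*(\nu)}{2W(\nu)}+\frac7q,\qquad W(\nu')\ge\frac{W(\nu)}{4q^2}.$$

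*Proof.* Let $w=W(\nu)\le1$ and $M=q^2$. Choose a 1-Lipschitz $g:X\to[0,1]$ with $\nu(g)=w$. Take copies $X_1,\dots,X_M$ of $X$, each carrying a copy of $g$ and a copy $\nu^{(i)}$ of $\nu$. Add $X_0=\{e\}$ and $X_{M+1}=\{e'\}$ with $g(e)=g(e')=0$. We call the sets $X_i$ fibers.

Let $\theta_k=\min(k/q,1)$. Keep the metric inside each fiber. For $x\in X_i$ and $y\in X_{i+k}$ with $k\ge1$, put

$$d(x,y)=2k+3+\theta_k\big(g(y)-g(x)\big)\in[2k+2,\,2k+4].$$

These ranges give the triangle inequality for points in three different fibers. When two points share a fiber, it holds because $g$ is 1-Lipschitz and fibers have diameter at most $1$. Let

$$\sigma=\sum_{i=1}^M\nu^{(i)}+\frac w2\big([e]-[e']\big).$$

The function equal to $g-2i$ on $X_i$ is 1-Lipschitz, so $W(\sigma)\ge(2M+1)w$.

Now let $u=\min(d_A,r)$ with $A\ne\emptyset$. The measures $\nu^{(i)}$ on fibers that meet $A$ contribute at most $M\Delta^*(\nu)$ to $|\sigma(u)|$.

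Consider a copy of $X$ that misses $A$. Suppose the nearest fiber on its left that meets $A$ is $k$ steps away. Then the distance to the part of $A$ on its left lies in $[2k+2,2k+4]$ and has the form $\text{constant}+\theta_kg$. On the right, at $k'$ steps, the corresponding form is $\text{constant}-\theta_{k'}g$. We group these copies into runs.

First, consider the run between two successive fibers that meet $A$ and are $\ell$ steps apart. Here $k+k'=\ell$. Let $\kappa=\min(k,k')$.

- A copy with $r\le2\kappa+2$ contributes $0$, since $u$ is constant on it.
- A copy with $k<k'$ and $r\ge2\kappa+4$ contributes $\theta_\kappa w$. Its mirror image in the run contributes $-\theta_\kappa w$, so the two cancel.
- At most three copies remain: one with $k=k'$, and two with $2\kappa+2<r<2\kappa+4$. On each, $u$ is $\theta_\kappa$-Lipschitz, so it contributes at most $\theta_\kappa w\le\ell w/(2q)$ in absolute value.

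The lengths $\ell$ sum to at most $M+1$. So all these runs together contribute at most $3qw$.

Second, consider the right end. If $e'\in A$, it contributes nothing. Otherwise let $e'$ be $\ell$ steps beyond the last fiber that meets $A$. Let $j$ be the number of $k\in\{1,\dots,\ell-1\}$ with $2k+4\le r$. The corresponding copies contribute $w\sum_{k=1}^j\theta_k$, which lies in $[(j-q)w,jw]$. At most one further copy contributes, by at most $w$. Moreover $2j\le u(e')\le2j+6$, where the upper bound holds because either $j=\ell-1$ or $r<2j+6$. So this run and the atom at $e'$ together contribute at most $(q+4)w$ in absolute value. The left end is the same with opposite signs.

Altogether $\Delta^*(\sigma)\le M\Delta^*(\nu)+13qw$, which gives the required ratio. To obtain $\nu'$, divide $\sigma$ by $M+\frac12$ and the metric by $2M+6$. The ratio is unchanged, and $W(\nu')\ge w/(M+3)\ge w/(4q^2)$. □

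## 6 Belief functions

A *discrete belief function* is given by a mass function $m\ge0$ of total mass $1$ on countably many nonempty subsets of $\Omega$ (compare Shafer 1976). We use the usual Choquet expectation (Halpern & Pucella 2007),

$$E_m(f)=\sum_Sm(S)\inf_Sf,\qquad ed_m(A)=E_m(d_A).$$

Let $\Delta(m_1,m_2)$ and $W(m_1,m_2)$ be the suprema of $|E_{m_1}(f)-E_{m_2}(f)|$ over distance functions and over 1-Lipschitz functions, respectively. Distances of this form are studied by Chau, Caprio and Muandet (2025). Since $E_m$ is not linear, we cannot apply it term by term in Theorem 4. We write $d(S,A)=\inf_Sd_A$.

**Theorem 12.** *Let $0<\delta\le1$.*

1. *For discrete belief functions on a 1-bounded length space, $\Delta\le\delta$ implies $W\le5\sqrt\delta$.*
2. *There are discrete belief functions on $[0,1]$ with $\Delta\le\delta$ and $W\ge\sqrt\delta/6$.*
3. *There are discrete belief functions on a countable 1-bounded metric space with $\Delta=0$ and $W>0$.*

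*Proof.* For part 1, let $f$ be 1-Lipschitz with values in $[0,1]$, and let $L=1/N$. Fix $S$ and let $t=\inf_Sf$. The number $\min(d(S,F_{kL}),L)$ is $0$ if $kL>t$, and it is at least $\min(t-kL,L)$ otherwise. Therefore

$$t\le\sum_{k=0}^{N-1}\min(d(S,F_{kL}),L)\le t+L.$$

By (2), $\min(d(S,A),L)=d(S,A)-d(S,A^L)$ for nonempty $A$. For empty $A$ the left side is constant. Averaging over $S$ gives $W\le2N\delta+1/N$. Take $N=\lceil(2\delta)^{-1/2}\rceil$.

For part 2, let $N=\lceil\delta^{-1/2}\rceil$ and $L=1/(3N)$. For $0\le k<N$ put

$$x_k=(3k+1)L,\qquad T_k=\{x_k-L\}\cup[x_k+L,1].$$

Let $m_1$ be uniform on the sets $T_k$, and let $m_2$ be uniform on the sets $T_k\cup\{x_k\}$. Then

$$ed_{m_1}(A)-ed_{m_2}(A)=\frac1N\sum_k\max\big(d(T_k,A)-d_A(x_k),0\big).$$

Each summand is at most $L$. If the $k$-th is positive, some point of $A$ is within $L/2$ of $x_k$. That point belongs to every $T_j$ with $j<k$, so all earlier summands vanish. Hence at most one summand is positive, and $\Delta\le L/N\le\delta$.

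On the other hand, the 1-Lipschitz function $f(x)=\min_j(jL+|x-x_j|)$ has $f(x_k)\le kL$, and $f\ge(k+1)L$ on $T_k$. So $W\ge L\ge\sqrt\delta/6$.

For part 3, let $\Omega=\{0,1,2,\dots\}$ and $d(i,j)=\psi(|i-j|)/3$, where $\psi$ takes the values $0,1,2,2,3,3,3,\dots$. This is a metric because $\psi$ is nondecreasing and subadditive. Let $z\in(-1,0)$ be the real root of $1+z+z^3$, and let $S_i=\{i,i+1,\dots\}$. Define a signed mass of total $0$ by

$$\mu(S_i)=z^i\quad(i\ge1),\qquad\mu(S_0)=-\frac z{1-z}.$$

If $A$ is empty or infinite, then $d(S_i,A)$ does not depend on $i$. If $A$ has largest element $a$, then

$$\sum_i\mu(S_i)\,d(S_i,A)=\frac{z^a}3\sum_{k\ge1}\psi(k)z^k=\frac{z^a}3\cdot\frac{z+z^2+z^4}{1-z}=0.$$

So the normalized positive and negative parts of $\mu$ have the same expected distances. But the 1-Lipschitz function $f$ that is $0$ at $0$ and $1/3$ elsewhere has $\sum_i\mu(S_i)\inf_{S_i}f=z/(3(1-z))\ne0$. □

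## 7 Inference with expected distance terms

We return to probabilities. A term of Lee's logic has the form $\sum a_iED(\varphi_i)$, and constants are available because $ED(false)=1$. Suppose propositions name the sets in Theorem 4. Then, on a 1-bounded length space, a term with $O(\log(1/\varepsilon))$ summands evaluates the expectation of a given 1-Lipschitz loss to within $\varepsilon$. The same term works for every probability. We record four further consequences.

**Propositional reasoning.** Give the truth assignments of $N$ propositions the normalized Hamming distance, as in distance based revision (Dalal 1988). Every set is then defined by a formula.

**Theorem 13.** *On the vertices of a finite connected graph of diameter $D\ge1$, with the path metric divided by $D$,*

$$W(P,Q)\le(8\lceil\log_2D\rceil+1)\,\Delta(P,Q).$$

*In particular, this holds with $D=N$ for the truth assignments of $N$ propositions.*

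*Proof.* By scaling, use the integer path metric. A 1-Lipschitz $f$ is the average over $\theta\in[0,1]$ of the 1-Lipschitz functions $\lfloor f+\theta\rfloor$. So we may assume that $f$ is integer valued with minimum $0$. Let $n=\lceil\log_2D\rceil$. Then $f_{2^n}$ is the distance function of $F_0$, and $f_1=f$ by Lemma 1. Apply Lemma 3 with $L=1,2,\dots,2^{n-1}$. This writes $f$ exactly as a constant plus at most $8n+1$ signed distance functions. □

**Product spaces.** Lee's product metric is $\Lambda=1-\prod_i(1-d_i)$. It need not be a length metric. For factors normalized as below, the logarithmic bound still holds, independently of their number.

**Theorem 14.** *Let $d_i=1-e^{-\rho_i}$ for $1\le i\le N$, where each $\rho_i$ is a length metric, possibly unbounded. For probabilities on the product with the metric $\Lambda$, and for $0<\delta\le1$, if $\Delta(P,Q)\le\delta$ then*

$$W(P,Q)\le\delta\Big(8\log_2\frac1\delta+9\Big).$$

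*Proof.* We have $\Lambda=1-e^{-\rho}$, where $\rho=\sum\rho_i$ is a length metric. Let $\phi(s)=1-e^{-\max(s,0)}$. For $s\ge0$,

$$\min(s,L)=\phi(s)-\phi(s-L)+\int_0^L\phi(s-r)\,dr,$$

since both sides vanish at $0$ and have the same derivative away from $s=L$. By (2), $\phi(\rho_A-r)$ is the $\Lambda$-distance function of $A^r$. So every $\rho$-ramp of height $L$ has integral at most $(2+L)\delta$ in absolute value against $P-Q$.

A function that is 1-Lipschitz for $\Lambda$ is 1-Lipschitz for $\rho$ and has oscillation at most $1$. Now (3) and Lemmas 1 and 3 give $W\le(8n+7)\delta+2^{-n}$. Take $n=\lfloor\log_2(1/\delta)\rfloor$. □

**Second order uncertainty.** Lee suggested expected distance as a way to represent probabilities over probabilities. For any separable 1-bounded $\Omega$, the probabilities on $\Omega$ form a 1-bounded length space under $W$, because the path $(1-t)P+tQ$ has length $W(P,Q)$. So Theorem 5 applies to second order probabilities, even when $\Omega$ itself has no paths.

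**Sets of bounded size.** Let $\Delta_N$ be defined like $\Delta$, using only sets of at most $N$ points. This is the quantization distance of Liu and Pagès with exponent $1$. Let $e_N(P)$ be the infimum of $ed_P(Z)$ over these sets.

**Theorem 15.** *For probabilities on a 1-bounded metric space, $\Delta(P,Q)\le3\Delta_N(P,Q)+2e_N(P)$.*

*Proof.* Let $A\ne\emptyset$, $1\le|Z|\le N$ and $\varepsilon>0$. For each $z\in Z$ choose a point of $A$ within $d_A(z)+\varepsilon$ of $z$. The set $A'$ of chosen points satisfies $d_A\le d_{A'}\le d_A+2d_Z+\varepsilon$. Hence

$$|ed_P(A)-ed_Q(A)|\le\Delta_N+2\max(ed_P(Z),ed_Q(Z))+\varepsilon.$$

Now use $ed_Q(Z)\le ed_P(Z)+\Delta_N$ and take the infimum over $Z$ and $\varepsilon$. □

Together with Theorems 5 and 8, this bounds the Wasserstein distance by $N$-median costs alone.

## 8 Discussion

For probabilities on bounded length spaces, expected distance passes the test of the introduction up to one logarithmic factor, and the factor cannot be removed. Both assumptions matter. A power is lost on general metric spaces, a power is lost for belief functions, and with both changes the representation need not be injective.

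Two questions remain. Theorems 8 and 9 place the best exponent for probabilities on general metric spaces between $1/2$ and $4/5$, and we do not know its value. Also, Theorem 4 bounds the number of sets but not the length of their descriptions. For propositional reasoning, it would be useful to know which losses can be decomposed using short formulas.

## References

Burkholder, D. L. 1966. Martingale transforms. *Annals of Mathematical Statistics* 37.

Chau, S. L.; Caprio, M.; and Muandet, K. 2025. Integral imprecise probability metrics. arXiv:2505.16156.

Dalal, M. 1988. Investigations into a theory of knowledge base revision. In *Proc. AAAI*.

Dudley, R. M. 2002. *Real Analysis and Probability*. Cambridge University Press.

Halpern, J. Y., and Pucella, R. 2007. Characterizing and reasoning about probabilistic and non-probabilistic expectation. *Journal of the ACM* 54. arXiv:cs/0312037.

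Lee, S. H. 2006. Reasoning about uncertainty in metric spaces. In *Proc. UAI*. arXiv:1206.6856.

Liu, Y., and Pagès, G. 2020. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli* 26. arXiv:1801.06148.

Lyons, R. 2013. Distance covariance in metric spaces. *Annals of Probability* 41.

Ornstein, D. 1962. A non-inequality for differential operators in the $L_1$ norm. *Archive for Rational Mechanics and Analysis* 11.

Reingold, E. M., and Tarjan, R. E. 1981. On a greedy heuristic for complete matching. *SIAM Journal on Computing* 10.

Shafer, G. 1976. *A Mathematical Theory of Evidence*. Princeton University Press.

Vayer, T., and Gribonval, R. 2023. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research* 24. arXiv:2112.00423.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.
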